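\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\eA}{\hat{\mathsf{A}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Select}{\mathsf{Select}}

\title{The Sample Complexity of Influence Maximization\\ under Local Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization (IM) asks for $s$ seed nodes that activate as many nodes as possible in expectation. We determine, up to logarithmic factors, how many i.i.d.\ simulations are needed to find such seeds when the edges of the network are locally dependent. In a {\em $b$-local} live-edge model, each edge depends on the incoming edges of at most $b$ nodes. The dependencies are otherwise arbitrary and unknown. For $n$ nodes, $\tau$ diffusion steps, any fixed approximation ratio below $1$, and $b$, $\tau$ and $n/s$ above a constant, the sample complexity is
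\[
\tilde\Theta\big(\min\{\,b\tau,\ \sqrt{bn},\ bn/s\,\}\big).
\]
Earlier bounds were of order $sn$ in general, and of order $sb\tau$ for one special pattern of dependence. Our upper bound uses only averages of simulations, and a greedy version attains ratio $1-1/e-\epsilon$ in polynomial time. It rests on a comparison of all moments of the reachability with those of a Gamma distribution, whose scale is set by the largest marginal gain of a node. The lower bound holds for every algorithm. It shows that a constant amount of dependence raises the cost of finding one good seed for unrestricted diffusion from $O(\log n)$ simulations to $\tilde\Theta(\sqrt n)$.
\end{abstract}

\section{Introduction}

A diffusion in a network starts at a set of seed nodes and spreads in steps along the edges. Choosing the seeds so that the spread is large is the {\em influence maximization} (IM) problem of Domingos and Richardson~\cite{DR} and Kempe, Kleinberg, and Tardos~\cite{KKT}.

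We work with {\em live-edge models}. Such a model is a distribution over sets $E$ of directed ``live'' edges on a set $V$ of $n\ge2$ nodes, and a {\em simulation} is one draw of $E$. Nodes have known weights $w(v)\ge0$. For a step limit $1\le\tau\le n$, the {\em reachability} $\R(S)$ is the total weight of the nodes reached from $S$ by live paths of at most $\tau$ edges. The case $\tau=n$ is {\em unrestricted} diffusion. The {\em influence} of $S$ and the optimum for budget $s$ are
\[
\I(S):=\E[\R(S)],\qquad \OPT:=\max_{|S|\le s}\I(S).
\]
An algorithm has {\em ratio $\rho$} on a class of models if, for every model in the class, it turns i.i.d.\ simulations into a set $S$ with $|S|\le s$ and $\E[\I(S)]\ge\rho\,\OPT$. The {\em sample complexity} is the least number of simulations with which this is possible.

The answer depends on how the edges are correlated. With unit weights, a Chernoff bound and a union bound show that $O(\epsilon^{-2}sn\log n)$ simulations give ratio $1-\epsilon$ on every model. Linear growth in $n$ is unavoidable if a single rare event can switch on a whole star. At the other extreme are the Independent Cascade (IC) and Linear Threshold (LT) models, where different nodes draw their incoming edges independently. There one can cut simulations into pieces and recombine them, and $O(\epsilon^{-2}s\log n)$ simulations are enough~\cite{BBCL,SCK}.

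Sadeh, Cohen, and Kaplan~\cite{SCK} pointed out that recombination becomes biased under even light dependence, whereas averages of whole simulations never do. They asked what can be achieved when dependencies are weak or absent. Using averages, they obtained the bound $O(\epsilon^{-2}s\tau\log n)$ for a large class of independent models. They also obtained
\begin{equation}\label{eq:old}
O(\epsilon^{-2}sb\tau\log n)
\end{equation}
when the edges form independent all-or-nothing groups, each consisting of at most $b$ edges with a common tail.

This leaves the cost of dependence undetermined. The bound~\eqref{eq:old} covers a single pattern of correlation. It does not apply, for instance, when transmission along an edge depends on hidden attributes of both endpoints. For unrestricted diffusion it is no better than the generic bound. It was also unknown whether the factor $\tau$, which recombination avoids in independent models, is ever necessary under weak dependence. We settle these questions for the following class.

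\begin{definition}\label{def:local}
Let $1\le b\le n$. A live-edge model is {\em $b$-local} if every edge $e$ can be assigned a set $N(e)$ of at most $b$ nodes so that, for every $U\subseteq V$, the joint state of the edges with head in $U$ is independent of the joint state of the edges $e$ with $N(e)\cap U=\emptyset$.
\end{definition}

IC and LT models are $1$-local, the models of~\eqref{eq:old} are $b$-local, and every model is $n$-local. Correlations may have either sign, and the nodes of $N(e)$ need not be close to $e$ in the network. Our algorithms are given $b$ but not the sets $N(e)$.

\subsection*{Contributions and overview}

Our main result identifies the sample complexity as
\[
\M:=\min\{\,b\tau,\ \sqrt{bn},\ bn/s\,\}.
\]

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there is a constant $C$ such that, whenever $\tau\ge3$, $C\le b\le n$ and $s\le n/C$, the sample complexity of ratio $\rho$ on $b$-local models is at least $\M/C$ and at most $C\,\M\log^{7/2}n$.
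\end{theorem}

The upper bound (Corollary~\ref{cor:upper}) holds for all $b$, $\tau$ and $s$. It replaces the factor $s$ in~\eqref{eq:old} by logarithms and allows any local dependence. For unrestricted diffusion with constant $b$, it lowers the bound from $\tilde O(sn)$ to $\tilde O(\sqrt n)$. Ratio $1-1/e-\epsilon$ is attained in polynomial time with essentially the same number of simulations.

The lower bound (Theorem~\ref{thm:lower}) uses unit weights and applies to algorithms of unlimited running time. Thus no use of the simulations can beat averaging by more than logarithmic factors on this class. In a wide range the two bounds agree up to a constant, also in $\epsilon$. Namely, for ratio $1-\epsilon$ and large $n$ the sample complexity is
\[
\Theta\big(\epsilon^{-2}\,b\tau\log n\big)
\]
when $b\ge24$, $3\le\tau\le\sqrt{n/b}$, $s\tau\le n^{0.99}$ and $\epsilon\le1/(10+\log^2s)$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:moments} states the moment bounds. In Section~\ref{sec:averaging} we show that although an average can badly overestimate a seed set, a few additional seeds suffice to realize the estimate. Section~\ref{sec:max} turns this into an algorithm, and Section~\ref{sec:lower} presents the lower bound. The longer proofs are in the appendices.

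\section{Related work}\label{sec:related}

The closest results are those of Sadeh et al.~\cite{SCK} and Spaeh, Haris, Ene, and Nguyen~\cite{SHEN}. The former derive their bounds from a variance inequality, which they show is tight for a binary tree. That example limits the accuracy of averaging, but not of other algorithms. Their greedy algorithm uses a number of simulations cubic in $s$. The latter reduce this to nearly quadratic for general models with a variance bound. For IC models they prove an exponential tail bound, so that greedy on a plain average of $O(\epsilon^{-2}s\tau\log n)$ simulations succeeds. Both papers analyze the diffusion forward, one step at a time, and rely on independence between the steps. Both also treat threshold models without a live-edge description, which we do not.

Reverse reachability sampling is due to Borgs et al.~\cite{BBCL}. Seddighin~\cite{Sed} and Zhang~\cite{Zhang} recently removed the factor $s$ from its running time in independent models. Our algorithm shares two devices with these works. Zhang reserves an $\epsilon$ fraction of the budget for extra seeds, which he draws at random, as we do in Lemma~\ref{lem:short}. Seddighin, like~\cite{SHEN}, refreshes the sample between phases. Chen et al.~\cite{CPLN} study dependence from a different angle, optimizing against the worst joint distribution with given edge probabilities.

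Our key inequality, Lemma~\ref{lem:key}, is a relative of the covariance inequality of O'Donnell, Saks, Schramm, and Servedio~\cite{OSSS}, which Hutchcroft~\cite{Hut} applied to cluster volumes. Our version needs no underlying product measure or positive association. It also charges only searches that fail to find a seed, which is why marginal gains appear. Bounding moments one factor at a time is classical; see~\cite{JOR}, and~\cite{AN} for moments of percolation clusters. The balance that produces $\sqrt n$ recalls the revealment bound of Benjamini, Schramm, and Wilson~\cite{BSW}. The lower bound combines a coalescing genealogy~\cite{King} with a principle from synchronization problems: relative labels can be recovered only along observed paths~\cite{AB,PW}.

\section{Preliminaries}\label{sec:prelim}

Each $\R$ is a weighted coverage function, so $\R$, $\I$ and averages of simulations are monotone and submodular. We write
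\[
g(S):=\max_{u\in V}\I(S\cup\{u\})-\I(S),\qquad
\Phi_r(S):=\max_{|T|\le r}\I(S\cup T),\qquad \Lambda:=\ln(en).
\]
Thus $g(S)$ is the largest marginal gain at $S$, and $g(S)\le\max_u\I(\{u\})\le\OPT$.

\paragraph{Local models}
Definition~\ref{def:local} covers the following families.
\begin{itemize}
\item The edges form independent groups, with any joint distribution inside a group and at most $b$ distinct heads per group. Take $N(e)$ to be the heads of the group of $e$.
\item The edges have a dependency graph of maximum degree $b-1$, in the sense that disjoint non-adjacent sets of edges are independent. Take the heads of $e$ and of its neighbors.
\item Nodes have independent hidden attributes, and each edge is a function of the attributes of its endpoints and of private randomness. For $e=(u,v)$ take $u$ and the out-neighbors of $u$ and $v$. If out-degrees are at most $\Delta$, this gives $b\le2\Delta+1$.
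\end{itemize}

\paragraph{Reverse reachability sets}
Let $A_z$ be the random set of nodes with a live path of at most $\tau$ edges to $z$, including $z$ itself. Then $\R(S)=\sum_zw(z)\one[A_z\cap S\ne\emptyset]$, so for every node $u$,
\begin{equation}\label{eq:marginal}
\sum_zw(z)\Pr[u\in A_z,\ A_z\cap S=\emptyset]=\I(S\cup\{u\})-\I(S)\le g(S).
\end{equation}
A backward breadth-first search from $z$ reads only edges whose heads it outputs. Hence the event $\{A_z=U\}$ is determined by the edges with head in $U$.

\subsection{Relating the budget and the step limit}

With a large budget, long paths can be dispensed with. Superscripts here denote the step limit.

\begin{lemma}\label{lem:short}
Let $\epsilon\le1/4$ and $\tau':=\lceil\frac{2n}{\epsilon s}\ln\frac1\epsilon\rceil$. If $\tau'<\tau$, then $\OPT^{\tau'}\ge(1-2\epsilon)\OPT^\tau$ in every live-edge model.
\end{lemma}
\begin{proof}
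Since $\tau'<n$ we have $\epsilon s>2$, so $r:=\lfloor\epsilon s\rfloor\ge\epsilon s/2$. By submodularity, some set $S$ of $s-r$ nodes has $\I^\tau(S)\ge(1-\epsilon)\OPT^\tau$. Add $r$ independent uniform nodes to $S$. Fix a simulation and a node $z$ at finite distance more than $\tau'$ from $S$. At least $\tau'$ nodes on a shortest path to $z$ reach it within $\tau'$ steps. The added nodes miss all of them with probability at most $e^{-r\tau'/n}\le\epsilon$. So the enlarged set has expected $\tau'$-step influence at least $(1-\epsilon)\I^\tau(S)$.
\end{proof}

\section{Moment Bounds}\label{sec:moments}

The Gamma distribution with mean $\mu$ and scale $\beta$ has $p$th moment $\prod_{j=0}^{p-1}(\mu+j\beta)$. Our main technical result bounds the moments of the reachability by such products. The proofs for this section are in Appendix~\ref{app:moments}.

\begin{theorem}[Moment bounds]\label{thm:moments}
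In a $b$-local model, for every $S\subseteq V$ and all integers $p\ge1$ and $k\ge0$,
\begin{align}
\E[\R(S)^p]&\le\prod_{j=0}^{p-1}\big(\I(S)+j\,b\tau\,g(S)\big),\label{eq:mom1}\\
\E[\R(S)^p]&\le\prod_{j=0}^{p-1}\Big(\I(S)+\frac{n}{k+1}\,g(S)+j\,bk\,g(S)\Big).\label{eq:mom2}
\end{align}
\end{theorem}

For $p=2$, the first inequality reads
\[
\Var[\R(S)]\le b\tau\,\I(S)\,g(S).
\]
This has the form of the variance bound of~\cite{SCK}, with the largest marginal gain in place of the largest influence of a node. The difference matters because $g$ can be reduced by adding seeds. The second inequality does not involve $\tau$, and balancing its terms in $k$ gives the scale $\sqrt{bn}$.

\begin{corollary}\label{cor:mgf}
Let $\kappa:=\min\{2b\tau,\ 22\sqrt{bn\Lambda}\}$. In a $b$-local model, for every $S$ and every $\lambda\ge0$ with $\lambda\kappa g(S)\le1$,
\[
\ln\E\big[e^{\lambda(\R(S)-\I(S))}\big]\le\lambda^2\kappa\,g(S)\big(\I(S)+g(S)\big).
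\]
\end{corollary}

\section{The Averaging Oracle}\label{sec:averaging}

From now on the model is $b$-local. The {\em averaging oracle} $\eA(S)$ is the mean of $\R(S)$ over $\ell$ i.i.d.\ simulations.

\begin{lemma}\label{lem:tail}
For every $S$, $y\in(0,1]$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\eA(S)\le\I(S)+y\big(\I(S)+g(S)\big)+\frac{\kappa t}{\ell y}\,g(S).
\]
\end{lemma}
\begin{proof}
If $g(S)=0$, then $\R(S)$ has variance zero. Otherwise apply Markov's inequality to $e^{\lambda\ell\eA(S)}$ with $\lambda=y/(\kappa g(S))$, and use Corollary~\ref{cor:mgf}.
\end{proof}

No tail bound can remove the factor $s$ for the algorithm that simply maximizes $\eA$.

\begin{example}\label{ex:hub}
Take an IC model with a hub of weight $s$ and $s^3$ other nodes of weight $1$. Each of these has an edge to the hub that is live with probability $s^{-2}$. If $\ell\le s$, then with probability at least $1-se^{-s}$ every simulation has a live edge. Some $s$ light nodes then reach the hub in all simulations and have oracle value $2s$, more than any set of $s$ nodes containing the hub. Their influence is at most $s+1$, while $\OPT\ge2s-1$.
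\end{example}

In the example, one more seed makes the estimate come true. The next lemma shows that this is a general phenomenon.

\begin{lemma}[Repair lemma]\label{lem:repair}
For every $S$, integer $r\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\eA(S)\le\Big(1+\frac{4\kappa t}{\ell r}\Big)\Phi_r(S).
\]
\end{lemma}
\begin{proof}
Put $c:=4\kappa t/\ell$ and $x:=(1+c/r)\Phi_r(S)$. Suppose that $\Pr[\eA(S)>x]>e^{-t}$. Then $\I(S)>0$, so $x>0$. Let $S_0:=S$, and obtain $S_{j+1}$ from $S_j$ by adding a node of marginal gain $g(S_j)$. For $j\le r$ put $d_j:=1-\I(S_j)/x\in(0,1]$.

Fix $j<r$. By monotonicity $\Pr[\eA(S_j)>x]>e^{-t}$. Also $\I(S_j)+g(S_j)=\I(S_{j+1})\le x$. Lemma~\ref{lem:tail} with $y=d_j/2$ therefore forces
\[
x<\I(S_j)+\frac{d_jx}{2}+\frac{c\,g(S_j)}{2d_j}.
\]
Rearranging gives $d_j-d_{j+1}=g(S_j)/x>d_j^2/c$, and hence $1/d_{j+1}>1/d_j+1/c$. Summing over $j$ yields $1/d_r>1+r/c$. This says $\I(S_r)>xr/(c+r)=\Phi_r(S)$, a contradiction.
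\end{proof}

A union bound over sets of $k$ nodes needs $t$ of order $k\log n$. The error in Lemma~\ref{lem:repair} then depends on $k$ only through the ratio $k/r$.

\section{Maximization with Repairs}\label{sec:max}

We spend most of the budget on maximizing an average and keep about $\epsilon s$ seeds for the repair. Finding the repair is a smaller instance of the same problem. We solve it on fresh simulations, repair that solution with half as many seeds, and continue until one seed is left.

The algorithm has parameters $\epsilon\le1/4$ and an integer $m\ge1$. It calls a routine $\Select(B,k,\ell)$, which builds $\eA$ from $\ell$ fresh simulations and returns $B$ together with at most $k$ more nodes. The {\em exact} routine maximizes $\eA$ over all such sets. The {\em greedy} routine makes $k$ greedy steps on $\eA$. Let $\mathcal L(B)$ be the family of sets of size at most $s$ obtained from $B$ by adding at most one node and removing at most one node. Let $L$ be the least nonnegative integer with $m2^L>\epsilon s$, and put
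\[
\ell_0:=\lceil16m\kappa\Lambda\epsilon^{-2}\rceil,\qquad
\ell_1:=\lceil16m\kappa\Lambda L\epsilon^{-1}\rceil.
\]
\begin{enumerate}
\item Set $B\gets\Select(\emptyset,\ s-m(2^L-1),\ \ell_0)$.
\item For $i=L-1$ down to $1$, set $B\gets\Select(B,\ m2^i,\ \ell_1)$.
\item Build $\eA$ from $\ell_0$ fresh simulations and return its maximizer over $\mathcal L(B)$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
On $b$-local models the algorithm uses
\[
O\big(m\kappa\,(\epsilon^{-2}+\epsilon^{-1}\log^2s)\log n\big)
\]
simulations. With the exact routine and $m=1$, it has ratio $1-8\epsilon$. With the greedy routine and $m=\lceil\ln(\epsilon^{-1}\log_2(2s))\rceil$, it has ratio $1-1/e-8\epsilon$ and runs in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. When $\tau'<\tau$ in Lemma~\ref{lem:short}, we may run the algorithm with step limit $\tau'$, because $\I^\tau\ge\I^{\tau'}$. Rescaling $\epsilon$ gives the upper bound of Theorem~\ref{thm:main}.

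\begin{corollary}\label{cor:upper}
For $\epsilon\le1/4$, ratio $1-\epsilon$ is attainable on $b$-local models with
\[
O\Big(\min\Big\{b\tau,\ \sqrt{bn\log n},\ \frac{bn}{\epsilon s}\log\frac1\epsilon\Big\}\,\big(\epsilon^{-2}+\epsilon^{-1}\log^2s\big)\log n\Big)
\]
simulations. Ratio $1-1/e-\epsilon$ is attainable in polynomial time with $O(\log(\epsilon^{-1}\log2s))$ times as many.
\end{corollary}

\paragraph{Confidence amplification}
A run with ratio $1-\epsilon$ returns a $(1-2\epsilon)$-approximate maximizer with probability at least $1/2$, by Markov's inequality. Corollary~\ref{cor:mgf} gives $\Var[\R(S)]\le4\kappa\OPT^2$ for $|S|\le s$. We can therefore make $O(\log\frac1\delta)$ runs and compare their outputs by medians of averages, as in~\cite{SCK}. This yields a $(1-O(\epsilon))$-approximate maximizer with probability $1-\delta$, at the cost of a factor $O(\log\frac1\delta)$.

\section{Sample Complexity Lower Bound}\label{sec:lower}

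\begin{theorem}\label{thm:lower}
Let $\tau\ge3$, and consider $b$-local models with unit weights.
\begin{enumerate}
\item[(a)] If $b\ge24$, $s\le n/512$ and $\epsilon\le1/10$, then every algorithm with ratio $1-\epsilon$ uses
\[
\Omega\Big(\epsilon^{-2}\,\M\log\frac{2bn}{s\M}\Big)
\]
simulations.
\item[(b)] For every $\rho\in(0,1)$ there is $C$ such that, if $b\ge C$ and $s\le n/C$, then every algorithm with ratio $\rho$ uses at least $C^{-1}\M\ln\frac{2bn}{s\M}$ simulations.
\end{enumerate}
\end{theorem}

Since $\M\le bn/s$, part (b) completes the proof of Theorem~\ref{thm:main}.

In the hard instances, diffusions from many sources compete in a layered network. Each diffusion carries a color, and only color $0$ can activate the sink nodes that hang off the second half of the layers. A few good sources favor color $0$. In each simulation the colors are renamed at random at every location. This renaming creates only local dependence, yet it hides the color of a source completely unless its diffusion survives to the second half. That happens with probability $O(1/\M)$. The details are in Appendix~\ref{app:lower}.

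The bound holds even if the algorithm is told the network and the sets $N(e)$. For $s=1$, $b=24$ and unrestricted diffusion it is $\Omega(\epsilon^{-2}\sqrt n\log n)$. For $b=1$, recombination solves the same problem with $O(\epsilon^{-2}\log n)$ simulations.

\section*{Conclusion}

Under local dependence, the sample complexity of IM is $\min\{b\tau,\sqrt{bn},bn/s\}$ up to logarithmic factors, and averages of simulations attain it. Of the factors in the earlier bound $sb\tau$, the budget $s$ can be removed, while $b\tau$ is necessary until it reaches $\sqrt{bn}$ or $bn/s$. It remains open whether the term $\epsilon^{-1}\log^2s$ can be dropped, what the smallest $b$ with polynomial sample complexity is, and whether the upper bound extends from additive to submodular utilities.

\appendix

\section{Moment bounds: Proofs of Theorem~\ref{thm:moments} and Corollary~\ref{cor:mgf}}\label{app:moments}

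Fix $S$, and write $\R$, $\I$ and $g$ for their values at $S$. We first bound the effect of conditioning on an event with small witnesses, and then apply that bound once for each factor of a moment.

\subsection{Conditioning on an event of small width}

An event has {\em width $m$} if it is a union of events $\{C\subseteq E\}$, where each $C$ is a set of at most $m$ edges. An intersection of $p$ events of width $m$ has width $pm$.

\begin{lemma}\label{lem:key}
Let $\mathcal U$ be a family of sets of nodes, each disjoint from $S$, and let $Y:=\sum_zw(z)\one[A_z\notin\mathcal U]$. For every event $F$ of width $m$,
\[
\E[Y\one_F]\le(\E[Y]+mbg)\Pr[F].
\]
\end{lemma}
\begin{proof}
Write $F=\bigcup_{C\in\mathcal C}\{C\subseteq E\}$ with $|C|\le m$, and let $N(C):=\bigcup_{e\in C}N(e)$. For $U\subseteq V$, let $F_U\subseteq F$ be the event that $C\subseteq E$ for some $C\in\mathcal C$ with $N(C)\cap U=\emptyset$. This event is determined by the edges with $N(e)\cap U=\emptyset$. By Definition~\ref{def:local} it is independent of $\{A_z=U\}$.

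Put $W:=\sum_zw(z)$ and $\nu(U):=\sum_zw(z)\Pr[A_z=U]$, so that $\sum_{U\in\mathcal U}\nu(U)=W-\E[Y]$. Then
\begin{equation}\label{eq:decouple}
\E[(W-Y)\one_F]\ \ge\ \sum_z\sum_{U\in\mathcal U}w(z)\Pr[\{A_z=U\}\cap F_U]
\ =\ \E\Big[\sum_{U\in\mathcal U}\nu(U)\one_{F_U}\Big].
\end{equation}
Consider an outcome in $F$, and choose $C\in\mathcal C$ with $C\subseteq E$. In this outcome $F_U$ holds for every $U$ that avoids the at most $mb$ nodes of $N(C)$. For each node $u$, the sets $U\in\mathcal U$ containing $u$ have total $\nu$-value at most $g$, by~\eqref{eq:marginal}. The last sum in~\eqref{eq:decouple} is therefore at least $W-\E[Y]-mbg$ on $F$, and it is nonnegative elsewhere. Hence
\[
\E[(W-Y)\one_F]\ge(W-\E[Y]-mbg)\Pr[F],
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

Suppose that $\mathcal U$ is as in Lemma~\ref{lem:key} and that every event $\{A_z\notin\mathcal U\}$ has width $m$. Expanding the power shows that $Y^p$ is a nonnegative combination of indicators of events of width $pm$. The lemma gives $\E[Y^{p+1}]\le(\E[Y]+pmbg)\E[Y^p]$. Moreover $\R\le Y$, because a set that meets $S$ is not in $\mathcal U$. By induction,
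\begin{equation}\label{eq:generic}
\E[\R^p]\le\E[Y^p]\le\prod_{j=0}^{p-1}(\E[Y]+jmbg).
\end{equation}

For~\eqref{eq:mom1}, let $\mathcal U$ consist of all sets disjoint from $S$. Then $Y=\R$. Paths from $S$ to $z$ serve as witnesses, so we can take $m=\tau$.

For~\eqref{eq:mom2}, let $\mathcal U$ consist of the sets of size at most $k$ that are disjoint from $S$. Now $A_z\notin\mathcal U$ means that $|A_z|>k$ or that $A_z$ meets $S$, and this event is preserved by adding live edges. If $|A_z|>k$, the first $k$ edges of the backward breadth-first tree force the event. If $|A_z|\le k$ and $A_z$ meets $S$, the whole tree forces it and has fewer than $k$ edges. So we can take $m=k$. Finally, summing~\eqref{eq:marginal} over $u$ gives
\[
\E[Y]-\I=\sum_zw(z)\Pr[|A_z|\ge k+1,\ A_z\cap S=\emptyset]
\le\frac{1}{k+1}\sum_zw(z)\,\E\big[|A_z|\,\one[A_z\cap S=\emptyset]\big]\le\frac{ng}{k+1}.
\]
Substituting in~\eqref{eq:generic} completes the proof. \qed

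\subsection{Proof of Corollary~\ref{cor:mgf}}

If $g=0$, then $\R$ is constant by~\eqref{eq:mom1}, so assume $g>0$. It suffices to prove the claim for each of the two values in the definition of $\kappa$.

If $\E[\R^p]\le\prod_{j<p}(\mu+j\beta)$ for all $p$, the binomial series gives, for $0\le\lambda\beta\le1/2$,
\begin{equation}\label{eq:gamma}
\E[e^{\lambda\R}]\le(1-\lambda\beta)^{-\mu/\beta}\le\exp(\lambda\mu+\lambda^2\beta\mu).
\end{equation}
With~\eqref{eq:mom1}, this proves the claim for $\kappa=2b\tau$.

For the other value put $\sigma:=g\sqrt{bn\Lambda}$ and $\beta:=\sigma/\Lambda$, and let $\lambda\le1/(22\sigma)$. We must show that
\[
\ln\E[e^{\lambda\R}]\le\lambda\I+22\lambda^2\sigma(\I+g).
\]
Taking $k=\lfloor\sqrt{n/(b\Lambda)}\rfloor$ in~\eqref{eq:mom2} gives
\begin{equation}\label{eq:shifted}
\E[\R^p]\le\prod_{j<p}(\I+\sigma+j\beta).
\end{equation}

{\em Case $\I\ge\sigma$.} We have $\beta\le\sigma$ and $(\I+\sigma)(\I+2\sigma)\le\I(\I+5\sigma)$. So~\eqref{eq:shifted} implies $\E[\R^p]\le\prod_{j<p}(\I+5j\sigma)$ for $p\ge2$, and this also holds for $p=1$. The claim follows from~\eqref{eq:gamma} with mean $\I$ and scale $5\sigma$.

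{\em Case $\I<\sigma$.} By~\eqref{eq:shifted} and the first inequality of~\eqref{eq:gamma} with $\mu=2\sigma$, we have $\E[e^{\R/(2\beta)}]\le4^\Lambda$. We bound $\R^2e^{\lambda\R}$ in two ranges. If $\R\le16\sigma$, it is at most $16e\sigma\R$. If $\R>16\sigma=16\Lambda\beta$, then $\lambda\le1/(8\beta)$ and the inequality $x^2\le e^x$ for $x\ge0$ give
\[
\R^2e^{\lambda\R}\le64\beta^2e^{\R/(4\beta)}\le64\beta^2e^{-4\Lambda}e^{\R/(2\beta)}.
\]
The right side has expectation at most $64\beta^2e^{-2\Lambda}\le9g^2$, since $\beta\le gn$. Using $e^x\le1+x+x^2e^x/2$ for $x\ge0$, we obtain
\[
\E[e^{\lambda\R}]\le1+\lambda\I+\lambda^2(22\sigma\I+5g^2).
\]
The claim follows because $g\le\sigma$. \qed

\section{Maximization: Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The choice of $L$ gives $s<m2^L/\epsilon$, $m(2^L-1)\le2\epsilon s$ and $L\le\log_2s$. The algorithm uses at most $2\ell_0+L\ell_1$ simulations, which is within the stated bound. With the greedy routine it evaluates polynomially many sets on each of them.

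\subsection{Sets chosen from the simulations}

We use the union bound in the following form. Suppose that Lemma~\ref{lem:tail} or Lemma~\ref{lem:repair} is applied to each of at most $H$ fixed sets. Let $Z\ge0$ be least such that all the inequalities hold with $t=\ln H+Z$. Then $\Pr[Z>x]\le e^{-x}$ for $x>0$, so $\E[Z]\le1$. There are at most $(n+1)^k\le e^{k\Lambda}$ ways to add at most $k$ nodes to a set.

\begin{lemma}\label{lem:stage}
Fix $B$ and $k,r\ge1$ with $|B|+k+r\le s$. Let $\eA$ be built from $\ell$ simulations, and let $B'$ be obtained from $B$ by adding at most $k$ nodes, which may depend on $\eA$. Then
\[
\E[\Phi_r(B')]\ge\E[\eA(B')]-\frac{8\kappa\Lambda k}{\ell r}\,\OPT.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:repair} to all possible sets $B'$ with $t=k\Lambda+Z$. Each has $\Phi_r(B')\le\OPT$, and $\E[t]\le2k\Lambda$.
\end{proof}

When $L=0$ no seeds are held back, and the repair is an exchange. For $|B|\le s$ put $\Psi(B):=\max_{S\in\mathcal L(B)}\I(S)$. Then $\I(B)\le\Psi(B)\le\OPT$.

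\begin{lemma}\label{lem:swap}
If $L=0$, the set $B$ and the oracle $\eA$ of Step~1 satisfy $\E[\Psi(B)]\ge\E[\eA(B)]-3\epsilon\,\OPT$.
\end{lemma}
\begin{proof}
Add to $B$ a node of gain $g(B)$. If the result has $s+1$ nodes, then by submodularity one of them can be removed at a loss of at most a $1/(s+1)$ fraction of the influence. In all cases,
\[
\I(B)+g(B)\le(1+1/s)\Psi(B)\le\Psi(B)+\OPT/s\le2\,\OPT.
\]
Apply Lemma~\ref{lem:tail} with $y=\epsilon$ and $t=s\Lambda+Z$ to all sets of size at most $s$. Put $\mu:=\kappa s\Lambda/(\ell_0\epsilon)$. Then $\mu\le\epsilon s/(16m)\le1$, and
\begin{align*}
\eA(B)&\le\I(B)+2\epsilon\,\OPT+\mu\Big(\Psi(B)-\I(B)+\frac{\OPT}{s}\Big)+\frac{\kappa Z}{\ell_0\epsilon}\,\OPT\\
&\le\Psi(B)+\Big(2\epsilon+\frac{\epsilon}{16}+\frac{\epsilon Z}{16}\Big)\OPT.
\end{align*}
Take expectations.
\end{proof}

\subsection{Combining the steps}

Let $\rho_0=1$ for the exact routine and $\rho_0=1-1/e$ for the greedy routine. We use the standard guarantee for monotone submodular functions~\cite{NWF}: for positive integers $j$ and $r$, the gain of $jr$ greedy steps is at least $1-e^{-j}$ times the gain of any $r$ nodes.

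\paragraph{Step 1}
The budget of this step is at least $(1-2\epsilon)s$. By submodularity, some fixed set within this budget has influence at least $(1-2\epsilon)\OPT$. The oracle is unbiased on that set, so the selected set satisfies $\E[\eA(B)]\ge(\rho_0-2\epsilon)\OPT$.

We claim that the set $B$ entering Step~3 satisfies
\begin{equation}\label{eq:before3}
\E[\Psi(B)]\ge(\rho_0-5\epsilon)\OPT.
\end{equation}
For $L=0$ this follows from Lemma~\ref{lem:swap}.

\paragraph{Step 2}
Suppose $L\ge1$. Let $B_{L-1}$ be the output of Step~1, and let $B_{i-1}$ be the output of iteration $i$. By induction,
\[
|B_i|\le s-m(2^{i+1}-1)\le s-2^i,
\]
where the first bound is the total budget used so far. Thus the size condition of Lemma~\ref{lem:stage} holds in each application below. For Step~1 we use $k\le s<m2^L/\epsilon$ and $r=2^{L-1}$, and obtain
\[
\E[\Phi_{2^{L-1}}(B_{L-1})]\ge(\rho_0-3\epsilon)\OPT.
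\]
In iteration $i$, condition on the past and fix a set $T$ of at most $2^i$ nodes attaining $\Phi_{2^i}(B_i)$. Both routines guarantee $\eA(B_{i-1})\ge(1-\epsilon/L)\eA(B_i\cup T)$; for greedy this is because $e^{-m}\le\epsilon/L$. The fresh oracle is unbiased on $B_i\cup T$. Lemma~\ref{lem:stage} with $k=m2^i$ and $r=2^{i-1}$ now gives
\[
\E[\Phi_{2^{i-1}}(B_{i-1})]\ge\E[\Phi_{2^i}(B_i)]-\frac{2\epsilon}{L}\,\OPT.
\]
Summing over $i$ yields $\E[\Phi_1(B_0)]\ge(\rho_0-5\epsilon)\OPT$. Since $|B_0|<s$, we have $\Psi(B_0)\ge\Phi_1(B_0)$, and~\eqref{eq:before3} follows.

\paragraph{Step 3}
Condition on $B$, and let $S$ be the output. By unbiasedness $\E[\eA(S)]\ge\Psi(B)$. The family $\mathcal L(B)$ has at most $e^{2\Lambda}$ members. Lemma~\ref{lem:tail} with $y=\epsilon$ and $t=2\Lambda+Z$ gives
\[
\E[\eA(S)-\I(S)]\le\Big(2\epsilon+\frac{3\kappa\Lambda}{\ell_0\epsilon}\Big)\OPT\le3\epsilon\,\OPT.
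\]
With~\eqref{eq:before3} we conclude that $\E[\I(S)]\ge(\rho_0-8\epsilon)\OPT$. \qed

\section{Lower bound construction: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The models}

The construction has integer parameters $q\ge2$ and $a,d\ge1$, an even integer $k\ge\max\{d,2\}$, and a bias $\gamma\in(0,1]$.

There are $2d$ {\em layers} of $k$ {\em sites}. For each two consecutive layers, split both into pairs and match the pairs of one with the pairs of the other. The two sites of a pair in the later layer are {\em partners}, and the sites of the matched pair are their {\em parents}. Thus every site after the first layer has two parents, and every site before the last layer has two children. We call these choices the {\em wiring}.

The nodes all have weight $1$ and are of three kinds.
\begin{itemize}
\item A site $v$ in layer $1$ has $a$ {\em sources} $(v,j)$, for $j\in[a]$.
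\item Every site $v$ has $qa$ {\em relays} $(v,j,c)$, for $j\in[a]$ and $c\in\mathbb Z_q$.
\item A site $v$ in layers $d+1,\dots,2d$ has $qa$ {\em sinks} $[v,j,c]$, for $j\in[a]$ and $c\in\mathbb Z_q$.
\end{itemize}
These are at most $4qadk$ nodes, and we add isolated nodes to reach $n$. A model is specified by the wiring and a set $G$ of $s$ {\em good} sources.

In a simulation, different sites draw their variables independently. Site $v$ draws a {\em pad} $h_v\in\mathbb Z_q$, an index $J_v\in[a]$ and, if it is not in layer $1$, one of its parents $\pi_v$. These are uniform and independent. A site $v$ in layer $1$ then draws $Y_v\in\mathbb Z_q$. If $(v,J_v)\notin G$, then $Y_v$ is uniform. If $(v,J_v)\in G$, then $Y_v$ is set to $0$ with probability $\gamma$ and is uniform otherwise. The live edges are, for all $j\in[a]$ and $c\in\mathbb Z_q$,
\begin{align}
(v,J_v)&\to(v,j,h_v+Y_v)&&\text{for $v$ in layer $1$},\label{eq:e1}\\
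(\pi_v,J_v,c)&\to(v,j,c-h_{\pi_v}+h_v)&&\text{for $v$ in layers $2,\dots,2d$},\label{eq:e2}\\
(v,j,h_v)&\to[v,j,c]&&\text{for $v$ in layers $d+1,\dots,2d$}.\label{eq:e3}
\end{align}
The pointers $\pi_v$ form a forest on the sites, with roots in layer $1$. Define the {\em color} of the relay $(v,j,c)$ as $c-h_v$. Then the edges~\eqref{eq:e1} enter color $Y_v$, the edges~\eqref{eq:e2} preserve color, and the edges~\eqref{eq:e3} leave only from color $0$.

\begin{lemma}\label{lem:model}
The model is $12qa$-local. If $\tau\ge2d+1$, then for every $S$,
\[
\I(S)\le(1+3d)|S|+\gamma(q-1)d\,|S\cap G|,
\]
with equality for $S=G$.
\end{lemma}
\begin{proof}
The edges entering the nodes of a site $v$ are functions of the variables of $v$ and of its parents. They share variables only with edges entering $v$, its partner, its parents and its children. For such an edge let $N(e)$ consist of the relays and sinks of these at most six sites. This proves locality.

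Live paths have at most $2d+1$ edges, so the step limit plays no role. A site has two children and each picks it with probability $1/2$. Hence a site has, in expectation, one descendant in each later layer of the forest.

A source $(v,j)$ has live outgoing edges only if $J_v=j$, which has probability $1/a$. It then reaches the $a$ relays of color $Y_v$ at every site in the tree of $v$. It reaches the sinks of these sites exactly when $Y_v=0$. Its influence is therefore
\[
1+2d+qd\Pr[Y_v=0\mid J_v=j],
\]
which is $1+3d$ outside $G$ and $1+3d+\gamma(q-1)d$ inside $G$.

A relay reaches, in expectation, $1/a$ sites and hence one relay in each later layer. Its color is uniform and independent of the pointers and indices. So it reaches at most one sink in expectation in each of the $d$ layers with sinks, and its influence is at most $3d$. All other nodes have influence $1$.

The inequality follows by subadditivity. Equality holds for $G$ because distinct sources reach disjoint sets.
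\end{proof}

\subsection{What a simulation reveals}

We now choose the model at random. The pairings and matchings of the wiring are uniform and independent. Fix $s$ disjoint groups of $Q:=\lfloor ak/s\rfloor$ sources. Let $G=\{G_1,\dots,G_s\}$, where the $G_i$ are independent and $G_i$ is uniform in group $i$.

A site of layer $1$ is {\em exposed} in a simulation if its tree reaches layer $d+1$.

\begin{lemma}\label{lem:exposed}
Over the choice of the wiring and of one simulation, each site of layer $1$ is exposed with probability at most $5/d$.
\end{lemma}
\begin{proof}
For $0\le t\le d$, let $X_t\ge1$ count the sites of layer $d+1-t$ that have a descendant in layer $d+1$, so that $X_0=k$. The partner relation in layer $d+1-t$ is independent of this set of sites. Two given sites are partners with probability $1/(k-1)$, and partners pick the same parent with probability $1/2$. No other sites can pick the same parent. Hence, for $t<d$,
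\[
\E[X_{t+1}\mid X_t]=X_t-\frac{X_t(X_t-1)}{4(k-1)}.
\]
By Jensen's inequality, $y_t:=\E[X_t]-1>0$ satisfies $y_{t+1}\le y_t-y_t^2/(4k)$. So $1/y_t$ grows by at least $1/(4k)$ at each step, and $y_d\le4k/d$. Since $k\ge d$, we get $\E[X_d]\le5k/d$. The claim follows by symmetry among the sites of layer $1$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $S$, with $|S|\le s$, be computed from the wiring and $\ell$ simulations. Put $\alpha:=\E|S\cap G|/s$. Then
\[
\alpha\ln Q-\ln2\le\frac{5\ell\gamma^2(q-1)}{ad}.
\]
\end{lemma}
\begin{proof}
Let $F$ consist of the wiring and all pointers $\pi_v$ and indices $J_v$ in the $\ell$ simulations. It is independent of $G$ and determines which sites are exposed. Let $O_i$ list the values $Y_v$, over all simulations, for the exposed sites $v$ whose chosen source $(v,J_v)$ is in group $i$.

We first show that the simulations carry no information on $G$ beyond $(F,O_1,\dots,O_s)$. In each simulation define new pads as follows. If $v$ lies in the tree of an unexposed root $u$, put $h'_v:=h_v+Y_u$. Otherwise put $h'_v:=h_v$. Given $G$, $F$ and all the $Y_u$, the new pads are still uniform and independent. Now express the live edges through them.
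\begin{itemize}
\item For an unexposed root, \eqref{eq:e1} involves $h'_v$ and not $Y_v$.
\item The rule~\eqref{eq:e2} keeps its form, because $v$ and $\pi_v$ lie in the same tree.
\item The rule~\eqref{eq:e3} keeps its form, because it concerns only trees of exposed roots.
\end{itemize}
So the live edges are a function of $F$, the new pads, and the values $Y_v$ at exposed roots. Those values that are not listed in any $O_i$ are uniform regardless of $G$. The simulations can therefore be generated from $(F,O_1,\dots,O_s)$ and independent randomness.

Write $\MI$ for mutual information in nats. Given $F$, the pairs $(G_i,O_i)$ are independent, so data processing gives $\MI(G_i;S)\le\MI(G_i;O_i\mid F)$. The right side is at most the expected Kullback--Leibler divergence of the law of $O_i$ given $(G_i,F)$ from the uniform law. Under this conditioning the entries of $O_i$ are independent, and only those whose chosen source is $G_i$ are not uniform. Each of these contributes at most its $\chi^2$-divergence, which is $\gamma^2(q-1)$. By Lemma~\ref{lem:exposed}, and since $J_v$ is independent of exposure, their expected number is at most $5\ell/(ad)$. Thus
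\[
\MI(G_i;S)\le\frac{5\ell\gamma^2(q-1)}{ad}.
\]

Finally, choose $i$ uniformly. The event $G_i\in S$ has probability $\alpha$. If $G$ is replaced by an independent copy, it has some probability $\alpha'\le1/Q$, because $|S|\le s$. Data processing for this event gives
\[
\frac1s\sum_i\MI(G_i;S)\ge\alpha\ln\frac{\alpha}{\alpha'}+(1-\alpha)\ln\frac{1-\alpha}{1-\alpha'}\ge\alpha\ln Q-\ln2.\qedhere
\]
\end{proof}

\subsection{Choosing the parameters}

Let $q\ge2$ and $Q_0\ge16$ be integer constants, specified below. Assume $12q\le b\le n$, $\tau\ge3$ and $s\le n/(16qQ_0)$. Set
\[
a:=\Big\lfloor\frac{b}{12q}\Big\rfloor,\qquad
d:=\Big\lfloor\min\Big\{\frac{\tau-1}{2},\ \sqrt{\frac nb},\ \frac{n}{16qQ_0s}\Big\}\Big\rfloor,\qquad
k:=2\Big\lfloor\frac{n}{8qad}\Big\rfloor.
\]
Then $a,d\ge1$, $2d+1\le\tau$ and $4qadk\le n$. Also $n/(8qad)\ge n/(bd)\ge d\ge1$, which gives $k\ge n/(8qad)\ge d$ and $k\ge2$. So the construction yields $b$-local models on $n$ nodes. Moreover,
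\[
Q=\lfloor ak/s\rfloor\ge\frac{n}{16qds}\ge Q_0.
\]
Since $d\le\M/b$, we have, with constants depending only on $q$ and $Q_0$,
\begin{equation}\label{eq:params}
ad=\Omega(\M),\qquad\ln Q=\Omega\Big(\log\frac{2bn}{s\M}\Big).
\end{equation}
By Lemma~\ref{lem:model}, every model in the family has $\OPT=s(1+3d+\gamma(q-1)d)$. The output of any algorithm satisfies
\[
\E[\I(S)]\le s\big(1+3d+\alpha\gamma(q-1)d\big).
\]

For part (a), take $q=2$, $Q_0=16$ and $\gamma=10\epsilon$. Ratio $1-\epsilon$ implies $(1-\alpha)s\gamma d\le\epsilon\,\OPT\le5\epsilon sd$, so $\alpha\ge1/2$. Then $\alpha\ln Q-\ln2\ge\frac14\ln Q$, and Lemma~\ref{lem:info} gives
\[
\ell\ge\frac{ad\ln Q}{2000\,\epsilon^2}.
\]

For part (b), take $q=1+\lceil8/\rho\rceil$, $Q_0=\lceil16^{1/\rho}\rceil$ and $\gamma=1$. Ratio $\rho$ implies $\rho(q-1)d\le4d+\alpha(q-1)d$, so $\alpha\ge\rho/2$. Then $\alpha\ln Q-\ln2\ge\frac\rho4\ln Q$, and Lemma~\ref{lem:info} gives
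\[
\ell\ge\frac{\rho\,ad\ln Q}{20(q-1)}.
\]
In both cases~\eqref{eq:params} completes the proof. \qed

\end{document}
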